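\documentclass[10pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dq}{D_{q,\omega}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{A Sharp Threshold for the Weierstrass and Pontryagin Conditions\\
in the Hahn Quantum Variational Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the Hahn quantum Euler--Lagrange theorem to a maximum principle at the fixed point $\omega_0$ of $t\mapsto qt+\omega$. The problems have $n$ state variables, fixed end points with disjoint orbits, an arbitrary closed control set on each orbit, and continuous data that are smooth in the state. If $q>n/(n+1)$, each cluster value at $\omega_0$ of the control of a strong local minimizer extremizes the Hamiltonian for some nonzero multiplier. No convexity is needed. The statement is false for every $q\le n/(n+1)$. For the basic variational problem, with a Lagrangian that is merely continuous in the velocity, we obtain the Weierstrass condition at $\omega_0$ for $q\ge n/(n+1)$. This range is optimal when $\omega_0$ is an end point. For finite control sets and data that are Lipschitz in time, we also find the optimal rate at which the maximum condition is approached.
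\end{abstract}

% ---------------------------------------------------

\section{Introduction}

Hahn's operator $\Dq$ \cite{Hahn} is the difference quotient between the points $t$ and $qt+\omega$. Its inverse, the Jackson--N\"orlund integral \cite{Annaby}, is a sum over the orbits of the end points, and these orbits accumulate at $\omega_0=\omega/(1-q)$. Extending the variational $q$-calculus of Bangerezako \cite{Bang04}, Malinowska and Torres \cite[Theorem~3.2]{MT} derived the Euler--Lagrange equation $\Dq\partial_3L=\partial_2L$ for the problem
\begin{equation}
\label{basic}
\text{minimize}\quad\int_a^bL(t,y(qt+\omega),\Dq y(t))\,d_{q,\omega}t,
\qquad y(a)=\alpha,\quad y(b)=\beta .
\end{equation}
Their theorem has been carried over to higher-order problems \cite{higher}, to free end points \cite{MM}, and to symmetric and general quantum operators \cite{symm,general}; see also the book \cite{book}. These results are stationarity conditions. They require a Lagrangian that is differentiable in the velocity, and they allow no pointwise constraints. The lack of necessary conditions for constrained controls is pointed out in \cite[Example~3.4]{MT}.

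The closest result with control constraints is the maximum principle on time scales of Bourdin and Tr\'elat \cite[Theorem~1]{BT}, extended in \cite{BT16,BB}. It applies to smooth Hahn problems with $b=\omega_0$. However, it maximizes the Hamiltonian only at almost all right-dense points, and such a problem has none before the final time. What remains is an inequality for the gradient in the control, which is void for a finite control set. Maximization at scattered points is known under convexity assumptions (see the discussion in \cite{BT}). Mordukhovich's approximate maximum principle \cite{Mord} avoids convexity, but it concerns sequences of problems with vanishing step and relaxed end-point constraints.

Here we keep the lattice and the end points fixed and assume no convexity. We prove that the Euler--Lagrange conditions of a strong local minimizer can be supplemented by a true maximum condition at $\omega_0$ whenever
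$$
q>\frac{N}{N+1}.
$$
The integer $N\in\{0,\dots,n\}$ measures the freedom that the first-order conditions leave in the multiplier. For each $N\ge1$ the bound is optimal. In the smooth unconstrained case one has $N=0$, so every $q$ is allowed. For problem \eqref{basic} the borderline value $q=n/(n+1)$ is allowed too. Thus, for the scalar problem of \cite{MT} with an end point at $\omega_0$, the Weierstrass condition at $\omega_0$ is necessary for all continuous Lagrangians that are smooth in $y$ if and only if $q\ge1/2$.

The number $n/(n+1)$ comes from a known fact. If $V\subset\R^n$ is finite and $q\ge n/(n+1)$, then the sums $(1-q)\sum_{k\ge0}q^kv_k$ with $v_k\in V$ fill the convex hull of $V$. This is \cite[Proposition~2.4]{Sidorov}, and the case of a simplex is in \cite{BMS}. The device of choosing the heaviest vertex of a convex combination at each step is familiar from repeated games \cite{Sorin,FM}. We turn this device into a feedback rule that tolerates the errors of a nonlinear system, and we interleave it with successive corrections in the manner of Lyusternik and Graves \cite{Graves}.

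Sect.~\ref{sec:prel} fixes the notation. Sect.~\ref{sec:main} begins with four lemmas. The maximum principle (Theorem~\ref{thm:main}) is proved in Sect.~\ref{ssec:mp} and applied to problem \eqref{basic} in Sect.~\ref{ssec:EL}. Finite control sets are treated in Sect.~\ref{ssec:finite}, and the optimality of the thresholds in Sect.~\ref{ssec:sharp}. Two examples follow in Sect.~\ref{ssec:ex}, and Sect.~\ref{sec:conc} contains final comments.

% ---------------------------------------------------

\section{Preliminaries}
\label{sec:prel}

Fix $q\in\,]0,1[$, $\omega\ge0$ and $a<b$. Put
$$
\omega_0=\frac{\omega}{1-q},\qquad \sigma(t)=qt+\omega,\qquad
\nu(t)=\sigma(t)-t,\qquad \ell_a=\omega_0-a,\qquad \ell_b=b-\omega_0 .
$$
The letter $s$ always ranges over those of the end points $a,b$ that differ from $\omega_0$. We write $s_k=\sigma^k(s)$, $T_s=\{s_k:k\ge0\}$ and $T=\bigcup_sT_s$. The set $[a,b]_{q,\omega}=T\cup\{\omega_0\}$ is compact, and $\omega_0$ is its only non-isolated point.

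\begin{defin}[\cite{Hahn,Annaby}]
For $t\in T$, the Hahn derivative of $y$ is $\Dq y(t)=(y(\sigma(t))-y(t))/\nu(t)$. At $\omega_0$ it is the ordinary derivative relative to $[a,b]_{q,\omega}$, when this exists. The Jackson--N\"orlund integral of a bounded function $\varphi$ is
$$
\int_a^b\varphi(t)\,d_{q,\omega}t=\sum_{t\in T}m(t)\varphi(t),
\qquad m(s_k)=(1-q)q^k\ell_s .
$$
\end{defin}

In this formula, and throughout the paper, the orbits of the end points are assumed to be disjoint. If they meet, their common part cancels from the integral, and a finite sum is left. Observe that $m=\nu$ on $T_a$, that $m=-\nu$ on $T_b$, and that
\begin{equation}
\label{tail}
\sum_{k\ge0}|\nu(\sigma^k(t))|=|t-\omega_0| .
\end{equation}
All weights $m(t)$ are positive when $a\le\omega_0\le b$. Otherwise they are negative on one of the two orbits.

Recall that $w$ belongs to the Clarke tangent cone \cite{Clarke} of a closed set $U$ at $\bar u\in U$ if $\dist(u+\tau w,U)/\tau\to0$ as $\tau\downarrow0$ and $u\to\bar u$ in $U$. Points of $\R^{1+n}$ are written $x=(x^0,y)$. We set $e_0=(1,0)$ and $\pi x=y$. The symbol $\partial_i$ denotes the derivative in the $i$th argument, and balls are closed.

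% ---------------------------------------------------

\section{Main Results}
\label{sec:main}

Let $U_s\subset\R^d$ be nonempty closed sets, and let $\alpha,\beta\in\R^n$. We study the problem
\begin{equation}
\label{P}
\begin{gathered}
\text{minimize}\quad\mathcal{L}[y,u]=\int_a^bf(t,y(t),u(t))\,d_{q,\omega}t,\\
\Dq y(t)=g(t,y(t),u(t)),\quad u(t)\in U_s\quad(t\in T_s),
\qquad y(a)=\alpha,\quad y(b)=\beta .
\end{gathered}
\end{equation}
A pair $(y,u)$ satisfying these constraints is admissible if $y:[a,b]_{q,\omega}\to\R^n$ is continuous at $\omega_0$ and $u:T\to\R^d$ is bounded. Our standing hypothesis on $F=(f,g)$ is the following.
\begin{itemize}
\item[(H)] $F$ is continuous on $[a,b]_{q,\omega}\times\R^n\times\R^d$. The derivative $\partial_2F$ exists and is continuous on $T\times\R^n\times\R^d$, and it is bounded on bounded subsets.
\end{itemize}

\begin{defin}
An admissible pair $(\bar y,\bar u)$ is a \emph{strong local minimizer} if, for some $\delta>0$, it minimizes $\mathcal L$ among the admissible pairs with $\sup|y-\bar y|<\delta$. It is a \emph{weak local minimizer} if it does so among those pairs for which, in addition, $\sup|u-\bar u|<\delta$ and $u=\bar u$ outside a finite set.
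\end{defin}

Fix an admissible pair $(\bar y,\bar u)$. The following variant of Clarke's notion takes the place of the derivative in the control.

\begin{defin}
\label{def:tan}
A vector $c\in\R^{1+n}$ is \emph{tangent at} $t\in T_s$ if there is a constant $\kappa$ with the following property. Given $\varepsilon>0$, for all $(y,u)\in\R^n\times U_s$ close enough to $(\bar y(t),\bar u(t))$ and all small enough $\tau>0$, uniformly, there are $u'\in U_s$ and $\gamma\ge0$ such that
$$
|u'-u|\le\kappa\tau,\qquad
\bigl|\ell_s[F(t,y,u')-F(t,y,u)]+\gamma e_0-\tau c\bigr|\le\varepsilon\tau .
$$
\end{defin}

\begin{defin}
Let $H(t,y,u,\lambda_0,p)=p\cdot g(t,y,u)-\lambda_0f(t,y,u)$. A \emph{multiplier} consists of a number $\lambda_0\ge0$ and a function $p:[a,b]_{q,\omega}\to\R^n$, continuous at $\omega_0$, such that for all $t\in T$
\begin{gather}
\Dq p(t)=-\partial_2H\bigl(t,\bar y(t),\bar u(t),\lambda_0,p(\sigma(t))\bigr),\label{adj}\\
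\bigl(-\lambda_0,p(\sigma(t))\bigr)\cdot c\le0\quad\text{for every $c$ tangent at $t$.}\label{stat}
\end{gather}
\end{defin}

Suppose that $F(t,\cdot,\cdot)$ is $C^1$ near $(\bar y(t),\bar u(t))$, and let $w$ lie in the Clarke tangent cone of $U_s$ at $\bar u(t)$. Taking for $u'$ a point of $U_s$ nearest to $u+\tau w$, we see that $\ell_s\partial_3F(t,\bar y(t),\bar u(t))w$ is tangent at $t$. So \eqref{stat} includes the usual stationarity condition
\begin{equation}
\label{stat2}
\ell_s\,\partial_3H\bigl(t,\bar y(t),\bar u(t),\lambda_0,p(\sigma(t))\bigr)\cdot w\le0 .
\end{equation}

Next we introduce the end-point map. Multiply $F$ by a compactly supported $C^1$ function of $y$ that equals $1$ within distance $1$ of the range of $\bar y$. This affects neither local minimality nor any condition that we shall derive. Let $B\subset\R^d$ be a ball containing all points within distance $1$ of the range of $\bar u$. Then $F$ and $\partial_2F$ are bounded on $T\times\R^n\times B$ by some constant $M$. Let $\cU$ be the set of controls with $u(t)\in U_s\cap B$ for $t\in T_s$. It is compact for pointwise convergence, which on $\cU$ is convergence in the norm $\|u\|_*=\sum_{t\in T}|m(t)||u(t)|$.

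For $u\in\cU$, define $x_u=(x_u^0,y_u)$ on each orbit by
\begin{equation}
\label{rec}
x(\sigma(t))=x(t)+\nu(t)F(t,y(t),u(t)),
\end{equation}
starting from $(0,\alpha)$ at $a$ and from $(0,\beta)$ at $b$. Put
\begin{equation}
\label{E}
E(u)=(0,\alpha-\beta)+\sum_{t\in T}m(t)F(t,y_u(t),u(t)).
\end{equation}
The vector $\pi E(u)$ is the difference between the states reached at $\omega_0$ from $a$ and from $b$. Hence $u$ gives an admissible pair exactly when $\pi E(u)=0$, and in that case $E(u)=\mathcal L[y_u,u]\,e_0$.

Let $A(t)$ be the Jacobian of $F$ with respect to $x=(x^0,y)$ at $(t,\bar y(t),\bar u(t))$, and set
$$
\Phi(t)=\lim_{k\to\infty}(I+\nu A)(\sigma^k(t))\cdots(I+\nu A)(\sigma(t))\,(I+\nu A)(t).
$$
The limit exists by \eqref{tail}, and $\Phi(t)\to I$ as $t\to\omega_0$.

\begin{lem}
\label{lem:E}
\begin{itemize}
\item[(a)] The maps $u\mapsto E(u)$ and $u\mapsto y_u$ (with the supremum norm) are continuous on $\cU$.
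\item[(b)] If $u,u'\in\cU$ differ only at $t$, then
$$
E(u')-E(u)=m(t)\,\Psi\,\bigl[F(t,y_u(t),u'(t))-F(t,y_u(t),u(t))\bigr].
$$
The matrix $\Psi=\Psi(t,u,u')$ satisfies $\Psi e_0=e_0$ and $\|\Psi-I\|\le \exp(M|t-\omega_0|)-1$. For fixed $t$, it tends to $\Phi(\sigma(t))$ as $u,u'\to\bar u$.
\end{itemize}
\end{lem}

\begin{proof}
Each $x_u(t)$ depends continuously on finitely many values of $u$, and $|x_u(\sigma^k(t))-x_u(t)|\le M|t-\omega_0|$ for all $k$ by \eqref{tail}. This gives (a).

Let $X_k(\xi,u)$ be the result of $k$ steps of \eqref{rec}, started from $\xi$ at the point $\sigma(t)$. Its Jacobian in $\xi$ is continuous in $(\xi,u)$. It is a product of matrices $I+\nu(\sigma^j(t))A_j$ with $\|A_j\|\le M$ and $A_je_0=0$. By \eqref{tail}, the maps $X_k$ and their Jacobians converge uniformly. So the limit $X$ is $C^1$ in $\xi$, and $\partial_1X$ is continuous in $(\xi,u)$, fixes $e_0$, and lies within $\exp(M|t-\omega_0|)-1$ of $I$. Now
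$$
E(u')-E(u)=\pm\bigl[X(x_{u'}(\sigma(t)),u)-X(x_u(\sigma(t)),u)\bigr],
$$
with the plus sign on $T_a$ and the minus sign on $T_b$. Take for $\Psi$ the mean of $\partial_1X(\cdot,u)$ over the segment from $x_u(\sigma(t))$ to $x_{u'}(\sigma(t))$.
\end{proof}

Let $\cC$ be the closed convex cone generated by $e_0$ and all vectors $\Phi(\sigma(t))c$, where $t\in T$ and $c$ is tangent at $t$. It does not depend on $B$. Its polar cone is
$$
\Lambda=\{\lambda\in\R^{1+n}:\lambda\cdot c\le0\text{ for all }c\in\cC\}.
$$

\begin{lem}
\label{lem:polar}
The map $(\lambda_0,p)\mapsto\lambda=(-\lambda_0,p(\omega_0))$ is a bijection from the set of multipliers onto $\Lambda$.
\end{lem}

\begin{proof}
For the row vector $\psi=(-\lambda_0,p)$, equation \eqref{adj} reads $\psi(t)=\psi(\sigma(t))(I+\nu A)(t)$. By iteration, its solutions that are continuous at $\omega_0$ are exactly the functions $\psi(t)=\lambda\Phi(t)$, with $\lambda=\psi(\omega_0)$. For these, \eqref{stat} and $\lambda_0\ge0$ say that $\lambda$ is nonpositive on the generators of $\cC$.
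\end{proof}

From now on we identify multipliers with elements of $\Lambda$.

\begin{defin}
The \emph{index} of $(\bar y,\bar u)$ is $N=\dim\Lambda$ if $\Lambda$ is a linear subspace, and $N=\dim\Lambda-1$ otherwise.
\end{defin}

Since $\Lambda$ lies in a half-space, $0\le N\le n$. If $\Lambda$ is a ray, then $N=0$. We shall use the index through the following fact:
\begin{equation}
\label{codim}
\cC\cup(-\cC)\ \text{ contains a linear subspace of codimension }N .
\end{equation}
Indeed, $\cC$ is the polar of $\Lambda$, so it contains $\Lambda^\perp$. If $\Lambda$ is a subspace, take $\Lambda^\perp$. If not, there is $c_0\in\cC\setminus\Lambda^\perp$, and we take $\Lambda^\perp+\R c_0$.

\begin{lem}[Corrections]
\label{lem:corr}
Let $Z\subset\cC$ be bounded and let $\varepsilon>0$. There are a finite set $S\subset T$ and numbers $\kappa,\delta>0$ with the following property. If $u\in\cU$, $\|u-\bar u\|_*\le\delta$, $0<\tau\le\delta$ and $c\in Z$, then there exist $u'\in\cU$ and $\gamma\ge0$ such that
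$$
u'=u\text{ outside }S,\qquad \sup|u'-u|\le\kappa\tau,\qquad
|E(u')+\gamma e_0-E(u)-\tau c|\le\varepsilon\tau .
$$
\end{lem}

\begin{proof}
Call $c$ good if the assertion holds for $Z=\{c\}$ and every $\varepsilon$. The vector $e_0$ is good: take $u'=u$ and $\gamma=\tau$.

Let $c$ be tangent at $t=s_k$. Apply Definition~\ref{def:tan} at $(y_u(t),u(t))$, with $\tau/((1-q)q^k)$ in place of $\tau$, and change $u(t)$ accordingly. For small $\delta$ this is possible by Lemma~\ref{lem:E}(a), and the new value stays in $B$. Since $\Psi e_0=e_0$, Lemma~\ref{lem:E}(b) gives $E(u')+\gamma e_0-E(u)=\tau\Psi(c+e)$ with $\gamma\ge0$ and $|e|$ as small as we wish. As $\Psi$ is close to $\Phi(\sigma(t))$, the vector $\Phi(\sigma(t))c$ is good.

Nonnegative multiples of good vectors are good. So are sums: decrease $\delta$ and make the two changes one after the other. Thus good vectors are dense in $\cC$. Cover $Z$ by finitely many balls of radius $\varepsilon/2$ with good centers, and use the assertion for these centers with $\varepsilon/2$.
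\end{proof}

\begin{lem}[Selection]
\label{lem:sel}
Let $\cK\subset\R^{1+n}$ be a convex cone such that $\cK\cup(-\cK)$ contains a subspace $Y$ of codimension $N$. Put $\theta=(N+1)(1-q)$. Let $V_s\subset\R^{1+n}$ be nonempty sets and $P=\sum_s\conv V_s$. For every $x\in P+\cK$ there are $v_s\in V_s$, $c\in\cK$ and $x'\in P$ such that
$$
\theta x=(1-q)\sum_sv_s+c+N(1-q)x' .
$$
\end{lem}

\begin{proof}
Consider a convex combination $\sum_j\mu_jv^j$ of points of $V_s$ with more than $N+1$ terms, all of positive weight. The requirements $\sum_j\rho_j=0$ and $\sum_j\rho_jv^j\in Y$ amount to $N+1$ linear equations, so they have a nonzero solution. Changing its sign if necessary, we may assume $\sum_j\rho_jv^j\in\cK$. In the identity
$$
\sum_j\mu_jv^j=\sum_j(\mu_j-\tau\rho_j)v^j+\tau\sum_j\rho_jv^j,
$$
increase $\tau$ from $0$ until a weight vanishes. By repetition, every point of $\conv V_s$ is the sum of an element of $\cK$ and a convex combination of at most $N+1$ points of $V_s$.

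One of these points, $v_s$, has weight at least $1/(N+1)$. Multiply the combination by $\theta$ and subtract $(1-q)v_s$. What remains is a nonnegative combination of total weight $N(1-q)$. Summing over $s$ completes the proof.
\end{proof}

%----------------------------------------------------

\subsection{The Hahn Quantum Maximum Principle}
\label{ssec:mp}

Put $G(w)=F(\omega_0,\bar y(\omega_0),w)$. For $\lambda\in\Lambda$, the Hamiltonian at the fixed point is
$$
h_\lambda(w)=\lambda\cdot G(w)=H(\omega_0,\bar y(\omega_0),w,\lambda_0,p(\omega_0)).
$$
We measure the failure of the maximum condition at $t\in T_s$, and on average from the $K$th step on, by
$$
\Gamma_\lambda(t)=\sup_{w\in U_s}\ell_s\bigl[h_\lambda(w)-h_\lambda(\bar u(t))\bigr]\ge0,
\qquad
\Delta_K(\lambda)=(1-q)\sum_s\sum_{k\ge K}q^{k-K}\,\Gamma_\lambda(s_k).
$$

\begin{thm}[Maximum principle for problem \eqref{P}]
\label{thm:main}
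Assume \emph{(H)}.
\begin{itemize}
\item[(i)] Every weak local minimizer has a nonzero multiplier.
\item[(ii)] Let $(\bar y,\bar u)$ be a strong local minimizer of index $N$. Suppose that $q>N/(N+1)$, or that $g(t,y,u)\equiv u$ and $q=n/(n+1)$. Then every sequence of integers tending to infinity has a subsequence $(K_j)$ such that $\Delta_{K_j}(\lambda)\to0$ for some nonzero multiplier $\lambda$. In particular, if $\bar u(s_{K_j})\to u_s^*$ for each $s$ along some sequence $K_j\to\infty$, then there is a nonzero multiplier $\lambda$ with
\begin{equation}
\label{max}
\ell_s\,h_\lambda(u_s^*)=\max_{w\in U_s}\ell_s\,h_\lambda(w)\qquad\text{for each }s .
\end{equation}
\end{itemize}
\end{thm}

Part (i) is a multiplier rule of a familiar kind (compare \cite{BT,Clarke}); the main assertion is (ii). Its hypothesis on $q$ holds for every minimizer once $q>n/(n+1)$. Since $\bar u$ is bounded, \eqref{max} covers every cluster value of $\bar u$ along either orbit. On an orbit with negative weights, \eqref{max} says that the Hamiltonian is minimized.

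\begin{proof}
(i) Suppose that $\Lambda=\{0\}$, so that $\cC=\R^{1+n}$. Use Lemma~\ref{lem:corr} with $Z$ the unit sphere and $\varepsilon=1/2$. Fix a small $\tau>0$, start from $u_0=\bar u$ and $\gamma_0=0$, and put
$$
r_j=E(\bar u)-\tau e_0-E(u_j)-\gamma_je_0 .
$$
As long as $r_j\ne0$, apply the lemma to $u_j$ with direction $r_j/|r_j|$ and step $|r_j|$. This gives $u_{j+1}$ and $\gamma_{j+1}\ge\gamma_j$ with $|r_{j+1}|\le|r_j|/2$. All the $u_j$ agree with $\bar u$ outside $S$ and satisfy $\sup|u_j-\bar u|\le2\kappa\tau$, so the lemma remains applicable. The last, or limiting, control $u$ satisfies $E(u)=E(\bar u)-(\tau+\gamma)e_0$ with $\gamma\ge0$. For small $\tau$, in view of Lemma~\ref{lem:E}(a), this contradicts weak minimality.

(ii) \emph{Step 1: reduction to a separation property.} The vectors
$$
z_K=(1-q)\sum_s\sum_{k\ge K}q^{k-K}\ell_sG(\bar u(s_k))
$$
are bounded, so we may pass to a subsequence with $z_{K_j}\to z$. We claim that
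\begin{equation}
\label{claim}
z\notin\inte\Bigl(\sum_s\conv\bigl(\ell_sG(U_s)\bigr)+\cC\Bigr).
\end{equation}
Granting this, there is $\lambda\ne0$ such that $\lambda\cdot x\le\lambda\cdot z$ for all $x$ in the convex set in parentheses. Since $\cC$ is a cone, $\lambda\in\Lambda$. Moreover,
\begin{equation}
\label{Delta}
\Delta_K(\lambda)=\sum_s\sup_{w\in U_s}\ell_sh_\lambda(w)-\lambda\cdot z_K ,
\end{equation}
so $0\le\Delta_{K_j}(\lambda)\le\lambda\cdot(z-z_{K_j})\to0$. Condition \eqref{max} follows because $(1-q)\Gamma_\lambda(s_K)\le\Delta_K(\lambda)$.

Suppose, then, that \eqref{claim} fails. Put
$$
V_s=\ell_sG(U_s\cap B),\qquad P=\sum_s\conv V_s,\qquad Q=P+\cC .
$$
Only finitely many control values are needed to represent the vertices of a small simplex around $z$. Hence, after enlarging $B$, the set $Q$ contains a ball with center $z$ and some radius $r>0$. For each large $K=K_j$ we shall construct an admissible control $u\in\cU$ that costs less than $\bar u$ and satisfies $\|u-\bar u\|_*=O(q^K)$. By Lemma~\ref{lem:E}(a), this contradicts strong minimality.

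\emph{Step 2: an invariant set, when $q>N/(N+1)$.} Let $\theta=(N+1)(1-q)$ and $\eta=1-\theta$. Our hypothesis means precisely that $\eta>0$. Put
$$
Q'=\theta Q+\eta z,\qquad \varepsilon=\eta(1-q)r/2 .
$$
By \eqref{codim} and Lemma~\ref{lem:sel}, each $x\in Q'$ can be written as
\begin{equation}
\label{split}
x=(1-q)\sum_s\ell_sG(w_s)+c+x^\sharp,\qquad x^\sharp=N(1-q)x'+\eta z,
\end{equation}
with $w_s\in U_s\cap B$, $c\in\cC$ and $x'\in P$. This decomposition tolerates errors:
\begin{equation}
\label{robust}
|e|\le2\varepsilon\quad\Longrightarrow\quad q^{-1}(x^\sharp+e)\in Q' .
\end{equation}
Indeed,
$$
x^\sharp+e=N(1-q)\,x'+\eta(1-q)\Bigl(z+\frac{e}{\eta(1-q)}\Bigr)+q\eta z .
$$
Both $x'$ and the point in parentheses lie in $Q$, and their coefficients add up to $(N+\eta)(1-q)=q\theta$.

Since $P$ is bounded, the points $q^{-1}(x^\sharp+e)$ in \eqref{robust} have norm at most some constant $R$, and we take $R\ge|z|+r$. For $|x|\le R$, the vector $c$ in \eqref{split} lies in a fixed bounded set $Z\subset\cC$. Let $S$, $\kappa$, $\delta$ be given by Lemma~\ref{lem:corr} for this $Z$ and this $\varepsilon$. None of these objects depends on $K$.

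\emph{Step 3: the feedback construction.} Take $K=K_j$ so large that $|z_K-z|\le\theta r/2$ and that $S$ contains no $s_k$ with $k\ge K$. Our target is
$$
E^*=E(\bar u)-\tfrac12\theta r\,q^Ke_0 .
$$
For $k\ge K$ we construct $u_k\in\cU$ and $\gamma_k\ge0$ such that $u_k(s_i)=\bar u(s_i)$ for all $i\ge k$, and
\begin{equation}
\label{inv}
x_k:=z_k+q^{-k}\bigl(E^*-E(u_k)-\gamma_ke_0\bigr)\in Q',\qquad |x_k|\le R .
\end{equation}
Let $u_K=\bar u$ and $\gamma_K=0$. Then $|x_K-z|\le\theta r$, so \eqref{inv} holds for $k=K$.

Given $u_k$, decompose $x_k$ as in \eqref{split}. First apply Lemma~\ref{lem:corr} to $u_k$, with the vector $c$ and $\tau=q^k$, and add the resulting $\gamma$ to $\gamma_k$ to get $\gamma_{k+1}$. Then, for each $s$ in turn, replace the value $\bar u(s_k)$ at $s_k$ by $w_s$. Call the result $u_{k+1}$.

These operations move the control by at most $Cq^k$ in the norm $\|\cdot\|_*$, with $C$ independent of $k$ and $K$. So all controls met in the construction lie within $Cq^K/(1-q)$ of $\bar u$, and Lemma~\ref{lem:corr} is applicable at every step if $K$ is large. By Lemma~\ref{lem:E}(b), the replacement at $s_k$ in a control $u$ changes $E$ by $m(s_k)[G(w_s)-G(\bar u(s_k))]$, up to an error of norm at most
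\begin{equation}
\label{err}
C'q^k\Bigl(q^k+\max_{w\in U_s\cap B}|F(s_k,y_u(s_k),w)-G(w)|\Bigr).
\end{equation}
Here $C'$ depends only on $M$, $\ell_a$ and $\ell_b$. By Lemma~\ref{lem:E}(a) and the uniform continuity of $F$ on compact sets, the factor in parentheses tends to $0$ as $K\to\infty$, uniformly in $k\ge K$. Hence, for $K$ large,
$$
E(u_{k+1})-E(u_k)+(\gamma_{k+1}-\gamma_k)e_0
=q^k\Bigl(c+(1-q)\sum_s\ell_s\bigl[G(w_s)-G(\bar u(s_k))\bigr]-e^{(k)}\Bigr)
$$
with $|e^{(k)}|\le2\varepsilon$. Together with $z_k=(1-q)\sum_s\ell_sG(\bar u(s_k))+qz_{k+1}$, this gives
$$
qx_{k+1}=x_k-c-(1-q)\sum_s\ell_sG(w_s)+e^{(k)}=x_k^\sharp+e^{(k)} .
$$
By \eqref{robust}, property \eqref{inv} holds for $k+1$.

The controls $u_k$ converge to some $u\in\cU$ with $\|u-\bar u\|_*=O(q^K)$. Since $x_k$ and $z_k$ are bounded, $E(u_k)+\gamma_ke_0\to E^*$. Therefore $E(u)=E^*-\gamma e_0$ for some $\gamma\ge0$. So $u$ is admissible and costs less than $\bar u$.

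\emph{Step 4: the case $g\equiv u$, $q=n/(n+1)$.} Now there may be no margin for errors, but the state equation produces none. Let $Y_0$ be the linear span of the sets $U_s-U_s$. Every tangent vector $c$ has $\pi c\in Y_0$, and $\pi\Phi(t)=\pi$ because $\pi A(t)=0$. Thus $\pi Q$ lies in a translate of $Y_0$, which forces $Y_0=\R^n$. After enlarging $B$ again, $\pi P$ has an interior point, and so does $Q_0=P+\R_+e_0$.

Since $Q=Q_0+\cC$ and these sets are convex, $\inte Q=\inte Q_0+\cC$. Choose $c\in\cC$ and $\zeta>0$ such that $Q_0$ contains the ball with center $z-c$ and radius $3\zeta$. For large $K=K_j$, Lemma~\ref{lem:corr} gives $\tilde u\in\cU$ and $\gamma\ge0$ with
$$
E(\tilde u)+\gamma e_0=E(\bar u)+q^K(c+e),\qquad |e|\le\zeta .
$$
Here $\|\tilde u-\bar u\|_*=O(q^K)$, and $\tilde u(s_k)=\bar u(s_k)$ for $k\ge K$. Once $|z_K-z|\le\zeta$, the point $x=z_K-c-e-\zeta e_0$ lies in $Q_0$.

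Apply Lemma~\ref{lem:sel} with $\cK=\R_+e_0$ and with $n$ in place of $N$. Then $\theta=1$ and $n(1-q)=q$. Iterating the lemma, and using that $P$ is bounded, we obtain
$$
x=(1-q)\sum_s\sum_{k\ge K}q^{k-K}\ell_sG(w_{s,k})+\gamma'e_0,
\qquad w_{s,k}\in U_s\cap B,\quad\gamma'\ge0 .
$$
Let $u(s_k)=w_{s,k}$ for $k\ge K$, and $u=\tilde u$ elsewhere. Then $\|u-\bar u\|_*=O(q^K)$. In \eqref{E}, the terms with $k<K$ are the same for $u$ and $\tilde u$. In the other terms, $F(s_k,y,\cdot)$ tends uniformly to $G$ as $K\to\infty$ along both trajectories, and its last $n$ components equal those of $G$ exactly. Hence
$$
E(u)-E(\tilde u)=q^K(x-\gamma'e_0-z_K)+o(q^K)\,e_0 .
$$
It follows that $E(u)=E(\bar u)-\bigl[\gamma+q^K(\zeta+\gamma'+o(1))\bigr]e_0$. For large $K$, the control $u$ is admissible and costs less than $\bar u$.
\end{proof}

%----------------------------------------------------

\subsection{The Hahn Quantum Euler--Lagrange and Weierstrass Conditions}
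\label{ssec:EL}

Consider problem \eqref{basic} for $\R^n$-valued functions $y$ that are continuous at $\omega_0$ and have $\Dq y$ bounded on $T$. This is problem \eqref{P} with
$$
U_s=\R^n,\qquad g(t,y,u)=u,\qquad f(t,y,u)=L(t,y+\nu(t)u,u).
$$
If $L$ satisfies (H), then so does $(f,g)$. Write $[\bar y](t)=(t,\bar y(\sigma(t)),\Dq\bar y(t))$. We call $t\in T$ \emph{regular} if $L(t,\cdot,\cdot)$ is $C^1$ near $(\bar y(\sigma(t)),\Dq\bar y(t))$.

\begin{thm}[Necessary conditions for problem \eqref{basic}]
\label{thm:EL}
Let $L$ satisfy \emph{(H)}.
\begin{itemize}
\item[(i)] If $\bar y$ is a weak local minimizer, there is a function $p$, continuous at $\omega_0$, such that
\begin{equation}
\label{EL}
\Dq p(t)=\partial_2L[\bar y](t)\ \text{ for all }t\in T,\qquad
p(t)=\partial_3L[\bar y](t)\ \text{ for all regular }t .
\end{equation}
\item[(ii)] Let $\bar y$ be a strong local minimizer, and let $\Dq\bar y(s_{K_j})\to v_s$ for each $s$ along a sequence $K_j\to\infty$. Suppose that $q\ge n/(n+1)$, or that at least one point is regular. Then $p$ can be chosen so that \eqref{EL} holds and
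\begin{equation}
\label{W}
\ell_s\bigl[L(\omega_0,\bar y(\omega_0),w)-L(\omega_0,\bar y(\omega_0),v_s)-p(\omega_0)\cdot(w-v_s)\bigr]\ge0
\end{equation}
for all $w\in\R^n$ and each $s$. If there is a regular point, then $p$ is unique, so the same $p$ serves for all cluster values.
\end{itemize}
\end{thm}

\begin{proof}
Equation \eqref{adj} becomes $\Dq p=\lambda_0\partial_2L[\bar y]$. At a regular point, \eqref{stat2} gives
$$
p(\sigma(t))=\lambda_0\bigl(\nu(t)\partial_2L[\bar y](t)+\partial_3L[\bar y](t)\bigr),
$$
that is, $p(t)=\lambda_0\partial_3L[\bar y](t)$. If a regular point exists, these relations determine $p$ linearly from $\lambda_0$, first on the orbit of that point and then, through $\omega_0$, on the other orbit. By Theorem~\ref{thm:main}(i), $\Lambda$ is then a ray spanned by a multiplier with $\lambda_0=1$, and $N=0$. If there is no regular point, any solution of the first equation in \eqref{EL} that is continuous at $\omega_0$ will do. This proves (i).

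Under either hypothesis of (ii), Theorem~\ref{thm:main}(ii) yields a nonzero multiplier satisfying \eqref{max}. If $\lambda_0$ were $0$, the linear function $w\mapsto\ell_s\,p(\omega_0)\cdot w$ would have a maximum on $\R^n$, and the multiplier would vanish. So we may take $\lambda_0=1$, and \eqref{max} becomes \eqref{W}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:EL}(i) contains the Euler--Lagrange equation of \cite{MT} for Lagrangians satisfying (H), in particular for all $C^1$ Lagrangians. A local minimizer in the sense of \cite{MT} is a weak local minimizer in ours, since our competitors differ from it by a constant near $\omega_0$. In that paper every point is regular, so \eqref{EL} gives $\Dq\partial_3L[\bar y]=\partial_2L[\bar y]$ on $T$. If $\partial_2L[\bar y]$ and $\partial_3L[\bar y]$ are continuous at $\omega_0$, the equation holds there too, because
$$
\frac{p(t)-p(\omega_0)}{t-\omega_0}=(1-q)\sum_{k\ge0}q^k\,\partial_2L[\bar y](\sigma^k(t)).
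$$
In \cite{MT}, continuity and uniform differentiability are assumed along admissible functions and their variations. Hypothesis (H) replaces these assumptions by a condition on $L$ alone.
\end{rem}

%----------------------------------------------------

\subsection{Finite Control Sets}
\label{ssec:finite}

If the sets $U_s$ are finite, then $\cC=\R_+e_0$ and $N=n$, and the first-order conditions impose no restriction on $\bar u$. The maximum condition does restrict it, and it holds exactly on long stretches of the lattice.

\begin{thm}
\label{thm:rate}
Assume \emph{(H)}, let the sets $U_s$ be finite, and let $q>n/(n+1)$. Let $(\bar y,\bar u)$ be a strong local minimizer such that $F(t,\bar y(\omega_0),w)-G(w)=O(|t-\omega_0|)$ for each control value $w$. Then there are constants $C$ and $k_0$ such that:
\begin{itemize}
\item[(a)] for each $K\ge0$, some multiplier with $|\lambda|=1$ satisfies $\Delta_K(\lambda)\le Cq^K$;
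\item[(b)] for each $K\ge k_0$, some nonzero multiplier satisfies $\Gamma_\lambda(s_k)=0$ for each $s$ and all $k$ with $K\le k\le2K-k_0$.
\end{itemize}
\end{thm}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}, with $B$ containing the sets $U_s$. Suppose that $Q$ contains the ball with center $z_K$ and radius $r=Cq^K$, and run Steps 2 and 3 with $z=z_K$.

Since $\cC=\R_+e_0$, the corrections can be made exactly, by increasing $\gamma_k$ alone. So every control $u$ in the construction agrees with $\bar u$ at $s_k$ for $k<K$. By \eqref{tail}, both $y_u(s_k)-\bar y(\omega_0)$, for $k\ge K$, and $\sup|y_u-\bar y|$ are $O(q^K)$. Estimate \eqref{err} then gives $|e^{(k)}|\le C_1q^K$. The constants here do not depend on $C$ or $K$.

Choose $C\ge C_1/(\eta(1-q))$. Then $|e^{(k)}|\le2\varepsilon$, and the construction yields a cheaper admissible pair. For large $K$ this is impossible. Hence some point of the ball lies outside $Q$. Separating it from $Q$, we get a unit vector $\lambda\in\Lambda$ with $\lambda\cdot x\le\lambda\cdot z_K+Cq^K$ for all $x\in Q$. By \eqref{Delta}, this proves (a) for large $K$. Enlarging $C$ covers the remaining values.

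For the multiplier in (a) and $K\le k\le2K-k_0$, we have $\Gamma_\lambda(s_k)\le Cq^{k_0}/(1-q)$. To each choice of nonempty subsets $U_s'\subset U_s$ associate the number
$$
\min_{\lambda\in\Lambda,\,|\lambda|=1}\ \max_s\ \max_{w\in U_s,\,w'\in U_s'}\ell_s\bigl[h_\lambda(w)-h_\lambda(w')\bigr]\ge0 .
$$
There are finitely many such numbers. Take $k_0$ so that $Cq^{k_0}/(1-q)$ is smaller than all the positive ones. Then the number associated with $U_s'=\{\bar u(s_k):K\le k\le2K-k_0\}$ is zero, which is (b).
\end{proof}

%----------------------------------------------------

\subsection{Sharpness of the Thresholds}
\label{ssec:sharp}

\begin{thm}
\label{thm:sharp}
\begin{itemize}
\item[(a)] Let $1\le N\le n$ and $q\le N/(N+1)$. For any end points with disjoint orbits, there are polynomials $f,g$ and closed sets $U_s$ such that problem \eqref{P} with $\alpha=\beta=0$ has the global minimizer $(\bar y,\bar u)=(0,0)$, of index $N$, and no nonzero multiplier satisfies \eqref{max}.
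\item[(b)] Let $q<n/(n+1)$ and $\omega_0\in\{a,b\}$. There is a Lipschitz Lagrangian $L=L(v)$ such that $\bar y=0$ is a global minimizer of problem \eqref{basic} with $\alpha=\beta=0$, and \eqref{W} fails for every $p$.
\end{itemize}
\end{thm}

\begin{proof}
Let $w_1,\dots,w_N$ be the standard basis of $\R^N$. Put $w_0=-(w_1+\dots+w_N)$ and $W=\{0,w_0,\dots,w_N\}$. Let $(\mu_k)$ be a positive summable sequence. We first show that
\begin{equation}
\label{rigid}
\text{if }\ \sum_{k\ge K}\mu_k<(N+1)\mu_K\ \text{ for all }K,\ \text{ then }\
\sum_k\mu_k\xi_k=0\ \text{ with }\xi_k\in W\ \text{ forces }\xi_k\equiv0 .
\end{equation}
If the sum vanishes, the $N+1$ vectors $w_i$ all receive the same total weight. If $K$ is the first index with $\xi_K\ne0$, this common weight is at least $\mu_K$. So $\sum_{k\ge K}\mu_k\ge(N+1)\mu_K$, which proves \eqref{rigid}.

(a) Fix an end point $s\ne\omega_0$ and let $U_s=W\times\R^{n-N}$. On the other orbit, if there is one, take the control set $\{0\}$. Write $u=(u',u'')$ and $p=(p',p'')$ accordingly. Put
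$$
\varphi(t)=1+(t-\omega_0)^2,\qquad g=\varphi(t)u,\qquad f=-\ell_s|u'|^2 .
$$
An admissible control satisfies $\sum_kq^k\varphi(s_k)u'(s_k)=0$. The sequence $\varphi(s_k)$ is strictly decreasing and $1/(1-q)\le N+1$, so \eqref{rigid} gives $u'\equiv0$. Thus $(0,0)$ is a global minimizer.

Here $\Phi=I$ and $\cC=\R_+\times\{0\}\times\R^{n-N}$. So the multipliers are the constant pairs with $\lambda_0\ge0$ and $p''=0$, and the index is $N$. Condition \eqref{max} implies
$$
\ell_s\,p'\cdot w_i+\lambda_0\ell_s^2|w_i|^2\le0,\qquad i=0,\dots,N .
$$
Adding these inequalities gives $\lambda_0=0$. Since $\sum_iw_i=0$, they then force $p'=0$.

(b) Take $N=n$. There is a single orbit $T_s$, and $\ell_s>0$. The set of sums $\sum_{k\ge0}q^k\xi_k$, with $\xi_k\in W$ and $\xi_0\ne0$, is compact. By \eqref{rigid}, its distance $\rho$ from the origin is positive. Define
$$
L(v)=\Bigl(1+\frac1{\rho(1-q)}\Bigr)\dist(v,W)-\min\{|v|,1\}.
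$$
Let $y$ be admissible and put $v_k=\Dq y(s_k)$, so that $\sum_kq^kv_k=0$. Let $\xi_k$ be a point of $W$ nearest to $v_k$, and $d_k=|v_k-\xi_k|$. Then $L(v_k)\ge d_k/(\rho(1-q))$ if $\xi_k=0$, and $L(v_k)\ge d_k/(\rho(1-q))-1$ in any case.

If all $\xi_k$ vanish, the cost of $y$ is nonnegative. Otherwise, let $K$ be the first index with $\xi_K\ne0$. Then $\sum_kq^kd_k\ge|\sum_kq^k\xi_k|\ge\rho q^K$, and therefore
$$
\sum_kq^kL(v_k)\ge\frac{q^K}{1-q}-\sum_{k\ge K}q^k=0 .
$$
As $L(0)=0$, the function $\bar y=0$ is a global minimizer. Since $L(w_i)=-1$, condition \eqref{W} would give $p(\omega_0)\cdot w_i\le-1$ for every $i$. This contradicts $\sum_iw_i=0$.
\end{proof}

%----------------------------------------------------

\subsection{Illustrative Examples}
\label{ssec:ex}

In both examples $q$ is arbitrary, $n=d=1$, $a=\omega_0-1$, $b=\omega_0$ and $g=u$. We write $m_k=m(a_k)=(1-q)q^k$ and $u_k=u(a_k)$. The first example shows that subsequences cannot be avoided in Theorem~\ref{thm:main}, and that Theorem~\ref{thm:rate} is optimal up to its constants.

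\begin{ex}
Let $U_a=\{-1,0,1\}$ and $f=(1-\nu(t))|u|$. The cost is $\sum_kc_km_k|u_k|$, where $c_k=1-m_k$ increases from $q$ to $1$. Fix an integer $J\ge1$ with $2q^J<(1-q)^3$, and set $K_1=1$ and $K_{j+1}=2K_j+J$. Let $\bar u_{K_j}=(-1)^j$, and $\bar u_k=0$ for all other $k$. Take $\alpha=0$ and $\beta=\sum_km_k\bar u_k$.

We claim that $\bar u$ is the unique optimal control. Let $u\ne\bar u$ be admissible, and let $k$ be the first index at which they differ. Let $j$ be the least index with $K_j\ge k$, and put $K=K_j$ and $\rho=\sum_{i\ge K_{j+1}}m_i=q^{2K+J}$. Then $2\rho<(1-q)m_K^2$. From index $k$ on, the cost of $\bar u$ is at most $c_Km_K+\rho$, and $\sum_{i\ge k}m_iu_i$ lies within $\rho$ of $(-1)^jm_K$.

If $k=K$, then $\sum_{i>K}m_i|u_i|\ge m_K-\rho$. So the cost of $u$ exceeds that of $\bar u$ by at least
$$
(c_{K+1}-c_K)m_K-2\rho=(1-q)m_K^2-2\rho>0 .
$$
If $k<K$, then $|u_k|=1$ and $\sum_{i\ge k}m_i|u_i|\ge2m_k-m_K-\rho$. Since $c_i\ge q$ and $qm_k\ge m_K$, the excess is at least $(1-q)m_K-2\rho>0$. This proves the claim.

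Here $p$ is constant and $h_\lambda(w)=pw-\lambda_0|w|$. Hence every multiplier satisfies
$$
\Gamma_\lambda(a_{K_j})+\Gamma_\lambda(a_{K_{j+1}})=2\max\{\lambda_0,|p|\}\ge|\lambda|,
\qquad
\Delta_{K_j}(\lambda)\ge(1-q)q^{K_j+J}|\lambda| .
$$
So no nonzero multiplier satisfies \eqref{max} for both cluster values $1$ and $-1$. The rate $q^K$ in Theorem~\ref{thm:rate}(a) cannot be improved, and the range in Theorem~\ref{thm:rate}(b) cannot be extended to $K\le k\le2K+J$.
\end{ex}

The second example shows that the competing controls must be allowed to oscillate at $\omega_0$, even when the minimizer does not.

\begin{ex}
Choose $\xi>0$ outside the countable field $\mathbb{Q}(q)$. Let $U_a=\{-1,0,\xi\}$, $f=-u^2$ and $\alpha=\beta=0$. A control with a limit at $\omega_0$ is eventually constant. Hence the total weights that it gives to $-1$ and to $\xi$ belong to $\mathbb{Q}(q)$, and admissibility forces both to vanish. So $\bar u=0$ is optimal among such controls. However, \eqref{max} would require $\lambda_0\le p\le-\lambda_0\xi$, that is, $\lambda_0=p=0$. For $q\ge1/2$, Theorem~\ref{thm:main} therefore shows that $\bar u$ is not a strong local minimizer among bounded controls, although it satisfies all the first-order conditions.
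\end{ex}

% ---------------------------------------------------

\section{Conclusion}
\label{sec:conc}

In continuous time the maximum principle needs no convexity, while in discrete time it generally fails without it. At the fixed point of the Hahn calculus both behaviors occur, and $q$ decides between them. For control systems with $n$ states, the maximum condition at $\omega_0$ is necessary for a strong minimum in all problems \eqref{P} satisfying (H) if and only if $q>n/(n+1)$. For problem \eqref{basic} with an end point at $\omega_0$, the corresponding condition is $q\ge n/(n+1)$. The Euler--Lagrange equation of \cite{MT} and the time-scale principle of \cite{BT} hold for every $q$, so they do not detect this change.

One question is not settled here. When neither end point is $\omega_0$, the counterexamples of Theorem~\ref{thm:sharp}(a) use different control sets on the two orbits. If one requires $U_a=U_b$, our sufficient conditions remain valid, but the best threshold may be lower and may depend on the ratio $\ell_a/\ell_b$.

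% ---------------------------------------------------

\end{document}
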